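# Two-Level SuSiE: Repairing Bayesian Stepwise Selection via Coarse Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sum of Single Effects (SuSiE) model is a standard tool for selecting among highly correlated variables. It is fitted by iterative Bayesian stepwise selection (IBSS), a back-fitting algorithm with $L$ components. Whether IBSS finds the right variables, how many sweeps it needs, and whether its credible sets are valid have been open questions. We prove that for every even $L\ge4$, IBSS is inconsistent on a nearly orthogonal design with three variables. On another well-conditioned design, it reports a null variable with near certainty for $\Omega(n\log n)$ sweeps, where $n$ is the sample size. We also bound the error of every IBSS fixed point. We then propose Two-Level IBSS, which alternates sweeps with a small least-squares problem at the same order of cost. For $s$ effects, it attains the optimal prediction rate with $L=O(s)$ components and $O(s\log n)$ sweeps. Its credible sets have asymptotically valid coverage, even when each effect lies in a block of arbitrarily highly correlated variables.

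## 1 Introduction

When predictors are almost collinear, the data may show that one member of a group has an effect without showing which one. This is the usual situation in genetic fine-mapping. The SuSiE model of Wang et al. (2020) handles it by writing the coefficient vector as a sum of $L$ components, each with one nonzero entry. Each fitted component gives a distribution over variables, and hence a credible set for one effect.

The exact posterior is a mixture over $p^L$ configurations. IBSS avoids this sum by refitting one component at a time to the residual of the others. Wang et al. showed that IBSS is coordinate ascent on a variational objective and that its limit points are stationary. They also found empirically that overstating $L$ does little harm.

However, the objective is not concave, and stationarity says nothing about which variables are selected. To our knowledge, no consistency theorem, iteration bound or coverage guarantee was known for IBSS with several effects. We show that the obstacle is the way effects are shared among components. The first sweep places several components on the same variable, and later sweeps move mass between them at a relative rate of only $O(1/n)$. Our results are as follows.

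1. Duplicates can occupy all $L$ components forever, so that an effect with $z$-score of order $\sqrt n$ is never found (Theorem 3).
2. Two components can cancel on a null variable and report it for $\Omega(n\log n)$ sweeps (Theorem 4).
3. On a well-conditioned design, every fixed point has prediction error $O(\sigma^2L\log p/n+\|b^*\|_1^2/L)$ (Theorem 6).
4. Two-Level IBSS removes both failures and the second error term. Each reported distribution is close in total variation to that of an oracle who knows all the other effects (Theorem 9 and Corollary 10).

In summary, no fixed amount of overstating $L$ makes IBSS reliable, but a coarse correction of small cost does.

### 1.1 Literature Review

Poor local optima of IBSS have been seen in practice, and Zou et al. (2022) proposed a heuristic refinement to escape them. Ohn et al. (2026) aggregate SuSiE fits over several values of $L$. Cappello and Madrid Padilla (2025) adapt the model to change points and prove localization for a single change.

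For spike-and-slab regression, Ray and Szabó (2022) prove optimal contraction of the global variational optimum. Li et al. (2026) obtain contraction and selection for mixture approximations, given a bound on the optimization error. Ormerod et al. (2017) and Yang et al. (2026) analyze the iterates of other variational algorithms. Yang et al. (2016) and Kumar et al. (2025) give polynomial-time posterior samplers under sparse eigenvalue or restricted isometry conditions on individual columns. Theorem 9 needs such a condition only between blocks of nearly collinear columns.

For strong signals, the first IBSS sweep behaves like matching pursuit (Mallat and Zhang, 1993). Our argument that the weakest of many components can be replaced at a profit follows Shalev-Shwartz et al. (2010). Keeping one column per coherent group and reselecting it locally was proposed by Fannjiang and Liao (2012). These methods return point estimates. For additive Gaussian processes, Zou and Ding (2024) showed that back-fitting reallocates a shared feature at rate $1-O(1/n)$, and they accelerated it with a coarse solve after each sweep. We use both devices in a nonlinear iteration, where the slow directions depend on the iterates and change the statistical conclusion.

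Section 2 gives the background. Section 3 analyzes IBSS, and Section 4 presents Two-Level IBSS. Section 5 discusses limitations. The longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Sparse Regression

We observe a linear model with $n$ samples, $p$ columns of norm $\sqrt n$, and Gaussian noise of known variance $\sigma^2$. The coefficient vector $b^*$ has $s\ge1$ nonzero entries, whose indices we call *causal*. Dividing the response by $\sigma$ and the columns by $\sqrt n$ gives
$$y=f^*+e,\qquad f^*=X\theta^*,\qquad \theta^*=\sqrt n\,b^*/\sigma,\qquad e\sim N(0,I_n),$$
with unit columns $x_j$. Write $R=X^\top X$ and $z=X^\top y$. Unmarked norms are Euclidean.

For $\delta\in(0,1)$, put
$$\lambda^2=8\log(2p/\delta),\qquad \nu=\lambda\sqrt{2L}.$$
Let $\mathcal E$ be the event that, for every $k$, the projection of $e$ onto the span of any $k$ columns has norm at most $\lambda\sqrt k$. By Gaussian concentration, a given projection exceeds $\sqrt k+\sqrt{2k\log(2p/\delta)}$ with probability at most $(\delta/2p)^k$. A union bound gives $\mathbb P(\mathcal E)\ge1-\delta$. On $\mathcal E$,
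$$|\langle e,h\rangle|\le\nu\|h\|\quad\text{for all $h$ in the span of at most $2L$ columns.}\tag{1}$$

### 2.2 Iterative Bayesian Stepwise Selection

A single effect has a uniformly distributed index and a size with prior variance $\sigma_0^2$. In our units this variance is $w=n\sigma_0^2/\sigma^2$. Put $\rho=w/(1+w)$ and $\varepsilon=1-\rho$. Given a response $r$, *single effect regression* (SER) computes scores $u$, posterior index probabilities $\alpha$, and a posterior mean $\theta$:
$$u=X^\top r,\qquad \alpha_j\propto\exp(\rho u_j^2/2),\qquad \theta_j=\rho\,\alpha_ju_j .\tag{2}$$

> **Algorithm 1: IBSS**
>
> Initialize $\theta_1=\dots=\theta_L=0\in\mathbb R^p$.
>
> In each sweep, for $l=1,\dots,L$, apply (2) to $r=y-X\sum_{l'\ne l}\theta_{l'}$ and store the result as $(u_l,\alpha_l,\theta_l)$.

The estimate is $\hat\theta=\sum_l\theta_l$. The inclusion probability of variable $j$ is $1-\prod_l(1-\alpha_{lj})$. A level-$\gamma$ credible set for component $l$ is a smallest set of $\alpha_l$-probability at least $\gamma$.

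### 2.3 Designs with Nearly Collinear Blocks

Partition the columns into *blocks*. A *contrast* is a multiple of the difference of two columns in one block.

**Assumption 2.1.** After changing the signs of some columns, the following hold for some $\phi\in(0,1]$ and $\eta\ge0$.

1. Any collection of at most $2L$ columns from distinct blocks has Gram matrix $\succeq\phi I$.
2. Columns in one block are within distance $\eta$.
3. If $d$ is a contrast and $h$ is a column or contrast of another block, then $|\langle d,h\rangle|\le\eta\|d\|\|h\|$.

The third inequality then also holds when $h=x_i$ lies in the same block, because $\langle x_j-x_k,x_i\rangle=\langle x_j-x_k,\,x_i-(x_j+x_k)/2\rangle$.

With singleton blocks and $\eta=0$, this is the usual sparse eigenvalue condition. In general, blocks may be large and may contain identical columns. Different blocks may be strongly correlated. Only the small differences inside a block must be nearly orthogonal to other blocks.

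## 3 IBSS Convergence Lower Bound

In Sections 3.1–3.3, $\sigma=1$, the quantities $\sigma_0,p,L,R,b^*$ are fixed, and $n\to\infty$. Thus $w\asymp n$. We work on the event $\|X^\top e\|_\infty\le\log n$, whose probability tends to one.

### 3.1 Proof Overview

Assign a variable $j(l)$ to each component. The *frozen iteration* starts at $a=0$ and cyclically updates
$$a_l\leftarrow\rho\Big(z_{j(l)}-\sum_{l'\ne l}R_{j(l)j(l')}\,a_{l'}\Big).\tag{3}$$
Its score vector at this update is $u=X^\top(y-\sum_{l'\ne l}a_{l'}x_{j(l')})$. Its *margin* is $|u_{j(l)}|-\max_{k\ne j(l)}|u_k|$. While the margins are large, IBSS follows this linear iteration.

**Lemma 1.** Suppose every margin in the first $T\le\infty$ sweeps of (3) is at least $n^{1/4}$. Then, for large $n$, IBSS has $\alpha_{l,j(l)}\ge1-e^{-\sqrt n/20}$ for every $l$ in each of those sweeps.

The main step is to show that two almost orthogonal variables can hold any even number of components forever.

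**Proposition 2.** Let $L\ge4$ be even. Take two columns with $R_{12}=-c$. Assign the odd components to variable 1 and the even ones to variable 2. There is $c_L\in(0,1/200]$ such that, if $0<c\le c_L$ and $z/\sqrt n\to(2,1)$, the following hold for large $n$.

1. At every update of (3), the assigned score is at least $c^{L-2}\sqrt n/2$ and the margin is at least $c^{L-2}\sqrt n/4$.
2. After sweep $t$, the inner products of the residual with both columns have magnitude at most $2c^{Lt-1}\sqrt n+O(n^{-1/2})$.

Both statements also hold with $\rho$ replaced by $1$.

### 3.2 A Three-Variable Counterexample

**Theorem 3.** For every even $L\ge4$, there are a $3\times3$ matrix $R\succeq0.99I$ and a vector $b^*$ with $b_3^*\ne0$ for which the following holds. With probability tending to one, the inclusion probability of variable 3 is at most $Le^{-\sqrt n/20}$ after every sweep of IBSS.

*Proof.* Add a third, orthogonal column to the design of Proposition 2. Choose $b^*$ with $Rb^*=(2,1,c^{L-2}/4)^\top$, and keep the same assignment. The frozen iteration is unchanged. The score of variable 3 always equals $(c^{L-2}/4+o(1))\sqrt n$, so all margins are at least $c^{L-2}\sqrt n/8$. Apply Lemma 1 with $T=\infty$. ∎

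### 3.3 A Five-Variable Counterexample

**Theorem 4.** For every even $L\ge8$, there are a $5\times5$ matrix $R\succeq0.15I$ and a vector $b^*$ with $b_5^*=0$ for which the following holds. With probability tending to one, two components have $\alpha_{l5}\ge1-e^{-\sqrt n/20}$ in every sweep $t\le(w/10)\log n$.

Thus $\{5\}$ is reported as a credible set for $\Omega(n\log n)$ sweeps. In the construction, variable 5 is correlated with two causal variables and is selected before them. A later component cancels it, and the cancelling pair then shrinks by only a factor $\rho^2$ per sweep.

In practice the prior variance is often estimated. Both failures then still last for order $n$ sweeps.

**Proposition 5.** Suppose that before each update, $\rho\in[0,1)$ is chosen to maximize the SER likelihood $\sum_j\sqrt{1-\rho}\,e^{\rho u_j^2/2}$. Then the conclusions of Theorems 3 and 4 hold for all sweeps $t\le c'n$, where $c'>0$ does not depend on $n$.

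### 3.4 Accuracy of Fixed Points

At a fixed point, large components cannot cancel. This gives a guarantee for unmodified IBSS, from any initialization.

**Theorem 6.** Suppose Assumption 2.1 holds with singleton blocks, $s\le L$ and $w\ge1$. On $\mathcal E$, every fixed point of IBSS satisfies
$$\|X\hat\theta-f^*\|^2\le C\Big(L\lambda^2+\frac{\|\theta^*\|_1^2}{\phi L}\Big),$$
where $C$ is an absolute constant.

In the original units, the mean squared prediction error is $O(\sigma^2L\log(2p/\delta)/n+\|b^*\|_1^2/(\phi L))$. For fixed $\phi$ and bounded $\|b^*\|_1$, fixed points are therefore consistent when $L\to\infty$ and $L\log p=o(n)$. Theorem 3 shows that for fixed $L$, a term that does not vanish with $n$ is unavoidable.

## 4 Two-Level IBSS

Throughout this section we work on $\mathcal E$. We suppose that Assumption 2.1 holds, that the causal variables lie in distinct blocks, and that
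$$L\ge400s/\phi^2,\qquad \eta\le1/(20L^2).\tag{4}$$

### 4.1 Coarse Least Squares

Represent component $l$ by one column $x_{i_l}$ and an amplitude $a_l$. Call it *empty* if $a_l=0$. In a *coarse state*, the nonempty components lie in distinct blocks, $f=\sum_la_lx_{i_l}$ is the least-squares fit on their columns, and $|a_1|\le\dots\le|a_L|$.

The error of a coarse state splits into a part between blocks and a part within blocks. For a causal block $g$, let $\bar x_g$ be its causal column. For any other occupied block, let $\bar x_g$ be the occupying column. If component $l$ lies in block $g$, put $d_l=a_l(x_{i_l}-\bar x_g)$. At most $s$ of these contrasts are nonzero, and
$$f-f^*=\sum_gv_g\bar x_g+\sum_ld_l,\tag{5}$$
where $v_g$ is the fitted amplitude minus the true amplitude in block $g$. Write
$$D=\|f-f^*\|,\qquad W^2=\sum_l\|d_l\|^2,\qquad G=\|X^\top(y-f)\|_\infty.$$

**Lemma 7 (Approximation Property).** Every coarse state satisfies $\phi\|v\|^2+W^2\le2D^2$. If $D\ge4\nu$, then $G^2\ge\phi D^2/(8s)$ or $W\ge D/10$.

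So a large error has a visible cause: either some column is well correlated with the residual, or some component uses a poor column of its block.

### 4.2 The Algorithm

> **Algorithm 2: Two-Level IBSS**
>
> Start with all components empty. Repeat steps 1–3 for $T$ cycles.
>
> 1. *Smooth.* For $l=1,\dots,L$, set $r=y-\sum_{l'\ne l}a_{l'}x_{i_{l'}}$, choose $i_l\in\arg\max_j|\langle x_j,r\rangle|$, and set $a_l=\langle x_{i_l},r\rangle$.
> 2. *Coarsen.* In each block, keep one component with the largest $|a_l|$ and empty the others.
> 3. *Solve.* Refit the kept amplitudes by least squares. Sort the components by increasing $|a_l|$.
>
> Run one IBSS sweep, starting from the vectors $\theta_l$ with the single entry $a_l$ at position $i_l$. Report the components with $\|u_l\|_\infty>\tau$.

Step 1 is an IBSS sweep that keeps only the most probable index and omits shrinkage. The blocks need not be supplied: by (4), two columns share a block exactly when their absolute correlation exceeds $1-\phi/2$. Step 1 costs $O(Lnp)$. The linear algebra in steps 2 and 3 costs $O(n\min(L,p)^2)$, so a cycle has the same order of cost as an IBSS sweep.

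### 4.3 Convergence Analysis

We measure progress by $Q(f)=\|y-f\|^2-\|e\|^2$.

**Lemma 8 (Smoothing Property).** Start a cycle from a coarse state with error $D$.

1. Step 1 does not increase $Q$. If $D\ge4\nu$, it lowers $Q$ by at least $\phi D^2/(200s)$.
2. Steps 2 and 3 together raise $Q$ by at most $8\eta L(D+2\nu)^2/\sqrt\phi$.

For a causal variable $j$, let $\alpha^{(j)}$ be the SER distribution for the response $\theta_j^*x_j+e$. This is the exact posterior of an oracle who is told all the other effects.

**Theorem 9.** Suppose also that $w\ge L$ and $\|\theta^*\|_\infty\le w\lambda$. Run Algorithm 2 with
$$T\ge\frac{600s}{\phi}\log(2+\|f^*\|^2),\qquad\tau=\frac{20\nu}{\sqrt\phi}.$$
On $\mathcal E$, and hence with probability at least $1-\delta$, the following hold.

1. $\|X\hat\theta-f^*\|^2\le98L\lambda^2$.
2. If $|\theta_j^*|\ge10\tau/\phi$ for every causal $j$, then exactly $s$ components are reported. They can be matched to the causal variables so that each pair $(l,j)$ satisfies
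$$\mathrm{TV}(\alpha_l,\alpha^{(j)})\le130\,\eta L^2\lambda^2+\delta,$$
and $\alpha_l$ puts mass at least $1-\delta$ on the block of $j$.

**Remark.** For fixed $\phi$ and $L\asymp s$, the first part gives the rate $\sigma^2s\log p/n$. This is minimax optimal on well-conditioned designs when $\log(p/s)\asymp\log p$ (Raskutti et al., 2011). The signal condition reads $|b_j^*|\gtrsim\sigma\sqrt{s\log p/n}$. With singleton blocks, the second part gives exact support recovery without an irrepresentability condition. For large $L$ and $n$, the theorem applies to both counterexamples of Section 3.

**Corollary 10 (Coverage).** Keep the conditions on the design, $L$, $w$ and $\tau$, and take $T\ge600(s/\phi)\log(2+s^2w^2\lambda^2)$. Draw $s$ effects independently from the single effect prior. Let $K$ be the largest block size, and put
$$\delta'=\frac{s^2K}{2p}+\frac{10s\tau}{\phi\sqrt w}+2se^{-w\lambda^2/2}.$$
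Then the index of each effect lies in a reported level-$\gamma$ credible set with probability at least $\gamma-130\eta L^2\lambda^2-2\delta-\delta'$. With probability at least $1-\delta-\delta'$, exactly $s$ sets are reported.

*Proof.* Outside an event of probability at most $\delta'$, the effects lie in distinct blocks and have magnitudes in $[10\tau/\phi,w\lambda]$. Theorem 9 then applies on $\mathcal E$.

The union $U$ of the reported sets is a function of $y$. Given $y$ and all the other effects, the index of one effect has exactly the oracle distribution. Its probability of lying in $U$ is therefore the expected oracle mass of $U$. That mass is at least $\gamma-130\eta L^2\lambda^2-\delta$ whenever Theorem 9 applies. ∎

## 5 Conclusions and Discussion

IBSS can miss a strong effect permanently, and it can report a null variable for $\Omega(n\log n)$ sweeps. Both failures come from components that share a variable. Removing duplicates and solving a small least-squares problem gives optimal prediction and calibrated credible sets after $O(s\log n)$ sweeps.

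Several questions remain. First, our constants are far too large to guide practice, and we report no experiments. Second, the positive results assume known variances, and Algorithm 2 needs a value of $\phi$. Third, Assumption 2.1 requires a gap between within-block and between-block correlations, with at most one effect per block. It does not cover designs whose correlations decay gradually from one, such as change-point designs. Finally, the missed effect in Theorem 3 is at least exponentially small in $L$, while Theorem 6 allows a squared error of order $1/L$. We have not determined the exact dependence on $L$.

## Appendix A. Proof of the Lower Bounds

### A.1 Proof of Lemma 1

Iteration (3) is the Gauss–Seidel method for the matrix $H=[R_{j(l)j(l')}]_{l,l'}+w^{-1}I\succeq w^{-1}I$. Let $E_t$ be the squared $H$-norm of its error after sweep $t$, and let $\Delta(t)$ be the vector of increments in that sweep.

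Each update is an exact coordinate minimization, so $E_{t-1}-E_t\ge\|\Delta(t)\|^2$. The update also makes one equation exact, and the later updates of the sweep disturb that equation by at most $\|\Delta(t)\|_1$. The equation residual after the sweep therefore has norm at most $L\|\Delta(t)\|$. Hence
$$E_t\le wL^2\|\Delta(t)\|^2\le wL^2(E_{t-1}-E_t).\tag{6}$$
So each sweep contracts $E_t$ by the factor $(1+1/(wL^2))^{-1}$, and no single update increases it. Consequently the frozen iterates are bounded by a polynomial in $n$. Likewise, perturbing every update by at most $\beta$ changes the iterates by at most $\mathrm{poly}(n)\,\beta$, uniformly in time.

We show by induction that the IBSS scores stay within $1$ of the frozen scores. While this holds, the IBSS margins are at least $n^{1/4}/2$. Since $\rho\ge1/2$, each unassigned variable then has probability at most $e^{-\sqrt n/16}$. The unassigned coordinates of $\theta_l$ are therefore at most $\mathrm{poly}(n)e^{-\sqrt n/16}$, and the assigned coordinates follow (3) with perturbations of that size. For large $n$, the next scores are again within $1$. Summing over the unassigned variables proves the lemma. ∎

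### A.2 Proof of Proposition 2

Divide all amplitudes and scores by $\sqrt n$. Constants $C_L$ and $\kappa_L>0$ depend only on $L$. Let $a^k$ be the value written at the $k$th update, with $a^k=0$ for $k\le0$. Put $\Delta^k=a^k-a^{k-L}$. For $k=(t-1)L+l$, we also write $a_l(t)$ and $\Delta_l(t)$.

For large $n$, $a^1\in[1.9,2.1]$ and $a^2\in[0.9,1.1]$. Just after update $k$, the residual has inner product $a^k/w$ with the column just used. The next update adds $c\Delta^{k+1}$ to this inner product. Therefore, for $k\ge3$,
$$\Delta^k=\varepsilon(a^{k-2}-a^{k-L})+\rho c\,\Delta^{k-1}.\tag{7}$$

**Step 1: total variation.** Let $t_0=\lfloor1/(100\varepsilon)\rfloor$. As long as all amplitudes have magnitude at most $3$, (7) gives
$$-7\varepsilon\le\Delta^k\le2c^{k-2}+7\varepsilon\qquad(k\ge2).$$
Apart from the first two updates, each component thus moves by less than $0.1$ in total up to sweep $t_0$. By induction, for $1\le t\le t_0$,
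$$a_1(t)\in[1.8,2.2],\qquad a_2(t)\in[0.8,1.2],\qquad |a_l(t)|\le0.1\quad(l\ge3).\tag{8}$$

The increments in sweep $t_0$ have magnitude at most $8\varepsilon$, so (6) gives $E_{t_0}\le64L^3/w$. In each later run of $\lceil wL^2\rceil$ sweeps, $E_t$ at least halves. By Cauchy–Schwarz, the absolute increments in the $i$th run sum to at most $C_L2^{-i/2}$. Hence $\sum_k|\Delta^k|\le C_L$. All amplitudes are then bounded, and (7) gives
$$-C_L\varepsilon\le\Delta^k\le2c^{k-2}+C_L\varepsilon\qquad(k\ge2).\tag{9}$$

**Step 2: the duplicates grow until sweep $t_0$.** We claim that for $l\ge3$ and $1\le t\le t_0$,
$$0\le a_l(t)\le\tfrac12a_{l-2}(t),\qquad \Delta_l(t)\ge\tfrac\varepsilon2a_{l-2}(t).\tag{10}$$
For $l=3$, (7), (8) and $\Delta_2(t)\ge-7\varepsilon$ give $\Delta_3(t)\ge1.6\varepsilon$, which proves the claim. The case $l=4$ follows from (7), (8) and $\Delta_3(t)\ge0$.

Let $l\ge5$, and assume (10) for smaller indices. Then $a_i(t')\le2a_i(t)$ whenever $i<l$ and $t'\le t$. Also $a_l\ge0$, because
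$$a_l(t)=\rho a_l(t-1)+\varepsilon a_{l-2}(t)+\rho c\Delta_{l-1}(t).$$
Summing (7) over sweeps gives, for $i\ge3$,
$$a_i(t)=\rho c\,a_{i-1}(t)+\varepsilon\sum_{t'=1}^t\big(a_{i-2}(t')-a_i(t'-1)\big).$$
Apply this with $i=l$, $l-1$ and $l-2$. In the last case every summand is nonnegative. At time $t$ we obtain
$$a_l\le ca_{l-1}+2\varepsilon t\,a_{l-2},\qquad a_{l-1}\le ca_{l-2}+2\varepsilon t\,a_{l-3},\qquad a_{l-2}\ge\rho c\,a_{l-3}.$$
Together these give $a_l\le(c^2+6\varepsilon t)a_{l-2}\le a_{l-2}/2$. Since $a_{l-2}$ is nondecreasing, (7) then gives the second inequality in (10).

It follows that $a_l(t)\ge a_l(1)\ge0.9(\rho c)^{l-2}$ for $l\ge3$ and $t\le t_0$. Iterating (10) also gives
$$a_l(t)\ge0.8\,(\varepsilon t/2)^i/i!,\qquad i=\lfloor(l-1)/2\rfloor.$$
Thus $\min_la_l(t_0)\ge2\kappa_L$, where $\kappa_L$ does not depend on $c$.

**Step 3: they stay positive.** Rewrite (7) as
$$a^k=\rho a^{k-L}+\varepsilon a^{k-2}+\rho c\Delta^{k-1}.$$
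The first two terms form a convex combination. The smallest amplitude therefore falls by at most $c|\Delta^{k-1}|$ in update $k$. By Step 1, it stays above $2\kappa_L-cC_L$ after sweep $t_0$. Choosing $c_L$ small gives $a^k\ge c^{L-2}/2$ for every $k\ge1$.

The first update has margin close to $1$. For $k\ge2$, the assigned score is $a^k/\rho$ and the other score is $a^{k-1}/w-ca^{k-L}$. By (9), the latter has magnitude at most $ca^k+C_L\varepsilon$. This proves the first statement.

After update $k=Lt$, the residual inner products are $a^k/w$ and $a^{k-1}/w+c\Delta^k$. So (9) proves the second statement. If $\rho=1$, then $\Delta^k=c^{k-2}a^2>0$ for $k\ge2$, the terms in $1/w$ vanish, and both statements follow directly. ∎

### A.3 Proof of Theorem 4

Let $L'=L-4$. Assign the first $L'$ components to variables 1 and 2 as in Proposition 2, with $c\le c_{L'}$ and $(Rb^*)_{1:2}=(2,1)$. Let variables 3, 4 and 5 be orthogonal to these two, with $R_{34}=0$ and $R_{35}=R_{45}=0.6$. The smallest eigenvalue of $R$ is $1-0.6\sqrt2>0.15$.

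Put $M=c^{L'-2}\sqrt n/100$ and $(\theta_3^*,\theta_4^*,\theta_5^*)=(10.1M,\,9.9M,\,0)$. Assign the last four components to variables $5,3,4,5$, in that order. Call their frozen amplitudes in sweep $t$ $P_t,U_t,V_t,N_t$. By orthogonality, they evolve separately from the first $L'$ components.

Set $q=0.72$ and $S_t=P_{t+1}+N_t$, with $N_0=0$. Put
$$Y_t=\omega+\rho qS_{t-1},\qquad \omega=z_5-0.6\rho(z_3+z_4)=O(\log n).$$
Then $P_1=\rho z_5$, and (3) gives, for $t\ge1$,
$$U_t=\rho(z_3-0.6S_{t-1}),\qquad V_t=\rho(z_4-0.6S_{t-1}),\qquad N_t=\rho(Y_t-P_t),$$
$$P_{t+1}=\rho^2P_t+\varepsilon\rho Y_t,\qquad S_t=\rho(1+\varepsilon)Y_t-\varepsilon\rho P_t.$$
Note that $\varepsilon M\to0$. While $|P_t|\le13M$, the recursion for $Y_t$ gives $Y_t=12Mq^t+O(\log n)$. The recursion for $P_t$ then gives $P_t=12M\rho^{2t}+O(\log n)$, which maintains that bound. In units of $M$, with error $O(\log n/M)$ uniformly in $t$,
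$$P_t=12\rho^{2t},\quad U_t=10.1-7.2q^{t-1},\quad V_t=9.9-7.2q^{t-1},\quad N_t=12(q^t-\rho^{2t}).$$
With $g_t=2.016\,q^{t-2}$, the scores of variables $(3,4,5)$ are as follows, to the same accuracy.

| Component | Sweep 1 | Sweep $t\ge2$ |
|---|---|---|
| $P$ | $(10.1,\ 9.9,\ 12)$ | $(g_t+0.6P_t,\ g_t+0.6P_t,\ P_t)$ |
| $U$ | $(2.9,\ 2.7,\ 0)$ | $(U_t,\ g_t,\ 0.6U_{t-1})$ |
| $V$ | $(0,\ 2.7,\ -1.74)$ | $(0,\ V_t,\ 0.6(V_{t-1}-g_t))$ |
| $N$ | $(0,\ 0,\ -3.36)$ | $(0.6N_{t-1},\ 0.6N_{t-1},\ N_t)$ |

During these updates, Proposition 2 bounds the scores of variables 1 and 2 by $2^{1-t}$ in the same units. All four margins are therefore at least $0.2M\rho^{2t}-O(\log n)$. For $t\le(w/10)\log n$ we have $\rho^{2t}\ge n^{-1/5}$, so these margins exceed $n^{1/4}$.

During the updates of the first $L'$ components, the scores of variables 3, 4 and 5 have magnitude at most $13M$. The assigned scores are at least $50M$, so these margins are also of order $\sqrt n$. Lemma 1 finishes the proof. ∎

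### A.4 Proof of Proposition 5

Compare IBSS with the frozen iteration at $\rho=1$. In both examples, the calculations above show that its scores are $O(\sqrt n)$ and its margins are at least $c''\sqrt n$ at all times, for some $c''>0$.

Gauss–Seidel converges from every starting point on a consistent positive semidefinite system with positive diagonal (Keller, 1965). The powers of its sweep matrix are therefore bounded, and this matrix does not depend on $n$.

Suppose the IBSS scores are within $c''\sqrt n/4$ of the frozen ones, and let $a=\|u\|_\infty\asymp\sqrt n$. The likelihood is at least $e^{(a^2-1)/2}/a$ at $\rho=1-a^{-2}$, and at most $pe^{a^2/4}$ for $\rho\le1/2$. So the maximizer exceeds $1/2$, and the unassigned probabilities are exponentially small in $n$. Stationarity in $\rho$ gives
$$(1-\rho)^{-1}=\sum_j\alpha_ju_j^2\asymp n.$$
Each update thus differs from the frozen one by $O(n^{-1/2})$. The deviation after $t$ sweeps is $O(tn^{-1/2})$, which closes the induction for $t\le c'n$. ∎

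## Appendix B. Accuracy of Fixed Points

*Proof of Theorem 6.* Let $g=X^\top(y-X\hat\theta)$ and $G=\|g\|_\infty$. We first show that
$$G\le4\lambda/\sqrt\phi+10\|\hat\theta\|_1/L.\tag{11}$$
Assume $G>4\lambda/\sqrt\phi$. Fix $l$, and put $a=\|u_l\|_\infty$. At a fixed point, $u_l=g+R\theta_l$ and $\|\theta_l\|_1\le a$. Hence $a\ge G/2$. Off-diagonal entries of $R$ have magnitude at most $1-\phi$, so
$$|(R\theta_l)_j|\le\rho\big(\alpha_{lj}|u_{lj}|+(1-\alpha_{lj})(1-\phi)a\big).$$
If $|u_{lj}|>(1-\phi/2)a$, the right side is less than $|u_{lj}|$. Then $g_j$ has the sign of $u_{lj}$. The other indices have total probability at most $pe^{-\phi a^2/8}\le1/16$. Therefore
$$\sum_j\operatorname{sign}(g_j)\,\theta_{lj}\ge\rho a\Big(\frac{15}{32}-\frac1{16}\Big)\ge\frac G{10}.$$
Summing over $l$ proves (11).

Draw $J_l\sim\alpha_l$ independently. Let $Z$ be the sum of the $L$ vectors with single entry $\rho u_{lJ_l}$ at position $J_l$. Then $\mathbb EZ=\hat\theta$. Put $\bar D^2=\mathbb E\|XZ-f^*\|^2$. The variance contributed by component $l$ is
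$$\rho^2\sum_j\alpha_{lj}u_{lj}^2-\theta_l^\top R\theta_l\le\langle u_l-R\theta_l,\theta_l\rangle=\langle g,\theta_l\rangle.$$
Applying (1) to each draw gives
$$\bar D^2\le\|X\hat\theta-f^*\|^2+\langle g,\hat\theta\rangle=\langle e,X\hat\theta-f^*\rangle+\langle g,\theta^*\rangle\le\nu\bar D+G\|\theta^*\|_1 .$$
Since $Z-\theta^*$ has at most $2L$ nonzero entries, $\|\hat\theta\|_1\le\|\theta^*\|_1+\sqrt{2L/\phi}\,\bar D$. Substitute this into (11), and put $A=\|\theta^*\|_1/\sqrt{\phi L}$. We obtain
$$\bar D^2\le(\nu+15A)\bar D+4\nu A+10A^2.$$
Hence $\bar D^2\le C(\nu^2+A^2)$. Jensen's inequality gives $\|X\hat\theta-f^*\|\le\bar D$. ∎

## Appendix C. Convergence of Two-Level IBSS

All steps commute with sign changes of the columns, so we use the signs in Assumption 2.1.

### C.1 A Useful Lemma

**Lemma 11.** Let $h=ax_i-a'x_{i'}$.

1. If $i$ and $i'$ lie in different blocks, then $a^2+a'^2\le\|h\|^2/\phi$.
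2. If $d$ is a contrast of a block that does not contain both indices, then $|\langle h,d\rangle|\le2\eta\|h\|\|d\|/\sqrt\phi$.

If $a=0$ or $a'=0$, both bounds hold with no condition on the blocks.

*Proof.* The first statement is Assumption 2.1(1). For different blocks it gives $|a|+|a'|\le\sqrt{2/\phi}\,\|h\|$, and hence the second statement.

For a common block, write $h=h_1+h_2$ with $h_1=(a-a')x_i$ and $h_2=a'(x_i-x_{i'})$. Then $\|h\|^2\ge(1-\eta)(\|h_1\|^2+\|h_2\|^2)$, so $\|h_1\|+\|h_2\|\le2\|h\|$. Apply Assumption 2.1(3) to both terms. The final statement holds because $h$ is then a multiple of one column. ∎

### C.2 Approximation Property

*Proof of Lemma 7.* Let $h=\sum_gv_g\bar x_g$. Then $\|h\|^2\ge\phi\|v\|^2$, $\|v\|_1\le\sqrt{2L/\phi}\,\|h\|$ and $\sum_l\|d_l\|\le\sqrt sW$. When (5) is squared, the cross terms total at most
$$2\eta\sqrt{2Ls/\phi}\,\|h\|W+\eta sW^2\le3\eta L(\|h\|^2+W^2)$$
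in magnitude. Since $3\eta L\le1/2$, the first claim follows.

Let $r=y-f$. By (1),
$$D^2-\nu D\le\langle r,f^*-f\rangle\le|\langle r,h\rangle|+\Big|\Big\langle r,\sum_ld_l\Big\rangle\Big|.$$
Least squares makes $r$ orthogonal to $\bar x_g$ for every occupied noncausal block. So $|\langle r,h\rangle|\le G\sqrt s\|v\|\le GD\sqrt{2s/\phi}$. Since $\|\sum_ld_l\|\le2W$, the last term is at most $2(D+\nu)W$. For $D\ge4\nu$ we get
$$\tfrac34D\le G\sqrt{2s/\phi}+\tfrac52W,$$
which gives the stated alternative. ∎

We record one consequence. Let component $l$ lie in a causal block $g$, and let $d$ be a contrast of that block. Let $h$ be either $f-f^*-d_l$ or $f-f^*-d_l-v_g\bar x_g$. By (5) and Lemma 7,
$$|\langle h,d\rangle|\le\eta(\|v\|_1+\sqrt sW)\|d\|\le4\eta\sqrt{L/\phi}\,D\|d\|.\tag{12}$$

### C.3 Smoothing Property

*Proof of Lemma 8.* Each update in step 1 minimizes $Q$ over one component, so $Q$ does not increase. By (1), every intermediate fit $f'$ satisfies $(\|f'-f^*\|-\nu)^2\le(D+\nu)^2$. Thus $\|f'-f^*\|\le D':=D+2\nu$, and each update changes the fit by at most $2D'$.

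Suppose $D\ge4\nu$, and consider the two cases of Lemma 7.

*Case $G^2\ge\phi D^2/(8s)$.* Either the first component is empty, or at least $L-s$ components occupy noncausal blocks. In both situations,
$$a_1^2\le\frac{\|v\|^2}{L-s}\le\frac{2D^2}{\phi(L-s)}\le\frac{G^2}{16}.$$
Removing this component raises $Q$ by $a_1^2$ and leaves a score of magnitude at least $G-|a_1|$. Its update therefore gains at least
$$(G-|a_1|)^2-a_1^2\ge G^2/2\ge\phi D^2/(16s).$$

*Case $W\ge D/10$.* Some component has $\|d_l\|\ge D/(10\sqrt s)$. Let $f'$ be the fit just before its update. No earlier nonempty component started in its block. By (12), Lemma 11 and (4),
$$|\langle f'-f^*-d_l,d_l\rangle|\le\frac{4\eta\sqrt L\,D+4\eta LD'}{\sqrt\phi}\|d_l\|\le\frac{10\eta LD}{\sqrt\phi}\|d_l\|\le\frac{\|d_l\|^2}8 .$$
Since $D\ge4\nu$ and $L\ge400s$, we also have $|\langle e,d_l\rangle|\le\sqrt2\lambda\|d_l\|\le\|d_l\|^2/8$. Moving the component to the causal column, with the same amplitude, would gain
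$$\|d_l\|^2+2\langle f'-f^*-d_l-e,\,d_l\rangle\ge\frac{\|d_l\|^2}2\ge\frac{D^2}{200s}.$$
The actual update gains at least this much. This proves the first statement.

For the second statement, call a component a *mover* if it was empty or changed block in step 1. By Lemma 11, its new amplitude has magnitude at most $2D'/\sqrt\phi$. Each block contains at most one non-mover, and step 2 keeps the largest amplitude. So every emptied component obeys the same bound.

Transfer each emptied amplitude to the kept column of its block. This changes the fit by a vector $h$ with $\|h\|\le2\eta LD'/\sqrt\phi\le D'$. By (1), it raises $Q$ by at most
$$2(D'+\nu)\|h\|+\|h\|^2\le4D'\|h\|\le8\eta LD'^2/\sqrt\phi.$$
Least squares on the kept columns does at least as well. ∎

### C.4 Proof of Theorem 9

**The cycles.** The initial state and the result of each cycle are coarse states. If $D\ge4\nu$, then $0<Q\le3D^2/2$, and Lemma 8 with (4) shows that a cycle lowers $Q$ by at least $\phi D^2/(400s)$. If $D<4\nu$, then $Q\le24\nu^2$ before the cycle and $Q\le25\nu^2$ after it. Thus
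$$Q_{t+1}\le\max\Big\{\Big(1-\frac\phi{600s}\Big)Q_t,\ 25\nu^2\Big\}.$$
Since $Q_0\le2\|f^*\|^2+\nu^2$, the final coarse state has $Q\le25\nu^2$, and hence $D\le7\nu$. Put $B=10\nu/\sqrt\phi=\tau/2$. Lemma 7 gives $\|v\|\le B$ and $W\le B$.

**The final sweep.** Represent component $l$ by a random vector $h_l$. Before its update, $h_l=a_lx_{i_l}$. After its update, $h_l=\rho u_{lJ}x_J$ with $J\sim\alpha_l$, drawn independently of the other components. The current fit is $\mathbb E\sum_lh_l$. Put $\bar Q=\mathbb EQ(\sum_lh_l)$.

We show by induction that $\bar Q\le35\nu^2$ throughout the sweep. By (1), this bound implies
$$\Big(\mathbb E\Big\|\sum_lh_l-f^*\Big\|^2\Big)^{1/2}\le7\nu.\tag{13}$$
At the next update, therefore,
$$\|u_l\|_\infty\le|a_l|+\lambda+7\nu\le|a_l|+B\le\|\theta^*\|_\infty+2B.\tag{14}$$
Let $r$ be the partial residual. By independence, the update changes $\bar Q$ by
$$\mathbb E\|r-h_l\|^2-\|r-a_lx_{i_l}\|^2\le\|u_l\|_\infty^2-(1-\varepsilon^2)\,\mathbb Eu_{lJ}^2.$$
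The entropy of $\alpha_l$ is at most $\log p$, so (2) gives $\mathbb Eu_{lJ}^2\ge\|u_l\|_\infty^2-4\log p$. The change is thus at most
$$\varepsilon^2\|u_l\|_\infty^2+4\log p\le(\lambda+2B/L)^2+\lambda^2/2\le7\lambda^2.$$
The $L$ updates add at most $3.5\nu^2$ in total, which closes the induction. Jensen's inequality and (13) prove the first part of the theorem.

**The reported components.** Now assume $|\theta_j^*|\ge20B/\phi$ for every causal $j$. Since $\|v\|\le B$, every causal block is occupied in the final coarse state. All other components have $|a_l|\le B$, so by (14) they are not reported.

Let component $l$ occupy the block $g$ of a causal variable $j$. By symmetry, assume $\theta:=\theta_j^*>0$. If $f'$ is the fit just before its update, its partial residual is
$$r=\theta x_j+e+\zeta,\qquad\zeta=f^*-f'+d_l+v_gx_j.$$
By (13), $\|\zeta\|\le3B$. Hence $u_{lj}\ge\theta-4B>\tau$, and the component is reported.

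Also by (13), each earlier update satisfies $\mathbb E\|h_{l'}-a_{l'}x_{i_{l'}}\|\le14\nu$. Apply Lemma 11 to each draw, and add (12). For every contrast $d$ of block $g$, this gives
$$|\langle\zeta,d\rangle|\le\kappa\|d\|,\qquad\kappa:=6\eta LB\le5\eta L^2\lambda\le\lambda/4.\tag{15}$$

**Comparison with the oracle.** For $\omega\in\{0,1\}$, let $u^\omega=X^\top(\theta x_j+e+\omega\zeta)$. Then $u^0$ gives the oracle distribution and $u^1$ gives $\alpha_l$. Every score satisfies $|u_k^\omega-\theta R_{kj}|\le4B$.

For $k$ outside the block, $u_j^\omega-|u_k^\omega|\ge\phi\theta-8B\ge12B$. Such an index has probability at most $e^{-\lambda^2}$ under both distributions.

For $k$ inside the block, put $d=x_k-x_j$ and $t=\theta\|d\|$. Then $\theta\le u_k^\omega+u_j^\omega\le3\theta$. By $\mathcal E$ and (15),
$$\big|u_k^\omega-u_j^\omega+\tfrac12t\|d\|\big|\le2\lambda\|d\|.$$
If $t\ge8\lambda$, then $(u_k^\omega)^2-(u_j^\omega)^2\le-t^2/4$, so $k$ again has probability at most $e^{-\lambda^2}$. All the indices considered so far have total mass at most $pe^{-\lambda^2}\le\delta/2$ under either distribution.

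If $t<8\lambda$, the two log-odds of $k$ against $j$ differ by
$$\frac\rho2\Big|\langle\zeta,d\rangle(u_k^1+u_j^1)+(u_k^0-u_j^0)\langle\zeta,x_k+x_j\rangle\Big|\le12\kappa\lambda+18\lambda\eta B\le13\kappa\lambda .$$
Distributions whose log-weights differ by at most $x$ are within total variation $1-e^{-2x}\le2x$. Apply this conditionally on the indices of the block with $t<8\lambda$, and add the two discarded masses. We obtain
$$\mathrm{TV}(\alpha_l,\alpha^{(j)})\le26\kappa\lambda+\delta\le130\,\eta L^2\lambda^2+\delta.\qquad∎$$
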